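# Minimax Rates for Signal Subspace Estimation on a Uniform Linear Array with Plane-Wave Impulsive Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform linear array with $m$ sensors records $n$ observations of $d$ sources in white Gaussian noise of known variance. Each observation may also contain up to $r$ plane-wave impulses, whose unknown amplitudes and directions may change every time. We assume that the sources are separated in direction from each other and from the impulses. We also assume that, for each direction, a fixed positive fraction of the observations have bounded interference and no impulse near that direction. The impulses are otherwise arbitrary, and every observation may be contaminated. For $m\ge 2(d+r)$ and fixed model constants, we determine the minimax error for the source directions and the signal subspace. It is of order $n^{-1/(4r+2)}$ for deterministic signals with amplitudes bounded above and below, and of order $n^{-1/(2r+2)}$ for nondegenerate Gaussian signals. The estimators average noise-corrected adjugates of single-observation Hankel covariances and run in time linear in $n$. The error falls to $n^{-1/2}$ when a fixed fraction of the observations contain $r$ separated impulses of moderate amplitude. For deterministic signals, neither the sensor count nor the lower bound on the amplitudes can be removed in general.

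## I. Introduction

Impulsive interference often comes from somewhere. A click, a spark or an intermittent echo reaches an array as a wavefront, just as the signal does. Such directed interference is especially damaging to subspace methods because its effect need not average out. This paper determines how accurately the signal subspace can be estimated in its presence.

Our starting point is the work of Bassett and Oh [1]. They add a deterministic, time-sparse interference term to the array model, locate it with a group SLOPE penalty, and discard the affected observations. Their false discovery rate bound treats the subspace estimate as nonrandom, and they do not bound the error of that estimate. The method performs well in their simulations with isotropic interference. With one directed interferer of constant amplitude, active 30% of the time, about half of its discoveries are false at a nominal level of 10%. It is natural to ask whether any method can remove the effect of directed impulses.

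General robust theory gives little encouragement. Under arbitrary replacement of observations, robust estimators [2] retain a bias at every fixed contamination level. Additive contamination is milder, but Kotekal and Gao [3] show that a scalar location can then be estimated only at rate $(\log n)^{-1/2}$, and only if fewer than half of the observations are affected. Diakonikolas, Iakovidis, Kane and Pittas [4] give an efficient multivariate estimator in that model. We show that wavefront structure removes both limitations, in each of the two classical signal models [5]. The rate is polynomial, and its exponent depends only on the signal model and the number of *simultaneous* impulses.

We use several known ideas.

- Hankel matrices of single observations underlie spatial smoothing [6], single-snapshot MUSIC [7] and methods for rapidly changing scenes [8]. Averaging subspaces extracted from such noisy matrices can leave a bias, as Yang and Ma [9] found in a related shared-subspace problem.
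- Unbiased estimation of polynomials of a noisy vector is standard in measurement error models [10], [11] and algebraic fitting [12].
- Gaussian damping of large observations is used in [4], and determinant-weighted averaging of inverses in [13].
- Our lower bounds use moment matching, as in finite mixture theory, where $k$ components give the rate $n^{-1/(4k-2)}$ [14], [15]. Our interference ranges over a continuum, so those results do not apply directly.

The new ingredients are an expansion of the diagonally loaded adjugate that is uniform over the interference, and a construction that matches moments using only $r$ plane waves at a time.

The remainder of this section presents the model, the estimator and the main results. Section II gives the algorithms and Section III their statistical theory. Section IV works through two examples, and Section V concludes. Proofs are in the Appendix.

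**Notation.** Directions are spatial frequencies in $\mathbb T=\mathbb R/2\pi\mathbb Z$, with circular distance $|\phi-\psi|$. We write $a_l(\phi)=(1,e^{i\phi},\dots,e^{i(l-1)\phi})^\top$ and call $a=a_m$ the steering vector. The norm $\|\cdot\|$ is Euclidean or spectral. We write $P_A$ for the projector onto $\mathrm{col}(A)$, $\operatorname{adj}$ for the adjugate, and $\operatorname{Herm}G=(G+G^*)/2$. Positive constants $c,C$ may change from line to line. They depend only on the model constants $m,d,r,\gamma,\kappa,\Lambda,\rho_1,\rho_2$ below, and on the order of any moment being bounded. The symbol $\asymp$ means equality up to such constants.

### A. Signal Model

After scaling the known noise variance to one, we observe
$$
x_t=\theta_t+\epsilon_t,\qquad \theta_t=A_0s_t+\delta_t,\qquad \delta_t=\sum_{j=1}^{r_t}\xi_{jt}\,a(\psi_{jt}),\qquad t=1,\dots,n. \tag{1}
$$
Here $A_0=[a(\phi_1),\dots,a(\phi_d)]$, the $\epsilon_t$ are independent $CN(0,I_m)$, and $0\le r_t\le r$. The interference is deterministic and unknown.

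Fix $d,r\ge1$, $0<\gamma<2\pi/(d+1)$, $0<\kappa<1$, $\Lambda>0$ and $0<\rho_1<\rho_2$. We make two assumptions throughout.

- **(A1) Separation.** Each $\phi_k$ is at distance at least $\gamma$ from the other source directions and from every $\psi_{jt}$.
- **(A2) Transience.** For each $\psi\in\mathbb T$ there are at least $\kappa n$ times $t$ at which $\|\delta_t\|\le\Lambda$ and $|\psi_{jt}-\psi|\ge\gamma$ for all $j$.

Time sparsity as in [1], meaning $\delta_t=0$ at $\kappa n$ or more times, implies (A2). But (A2) also allows interference in every observation.

We consider two signal models.

- **(D) Deterministic.** The $s_t$ are arbitrary subject to $\rho_1\le|s_{kt}|\le\rho_2$. The sources may be coherent with each other and with the impulses.
- **(G) Gaussian.** The $s_t$ are independent $CN(0,\Sigma)$ vectors, independent of the noise, with $\Sigma$ unknown and $\rho_1^2I\preceq\Sigma\preceq\rho_2^2I$.

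A *scene* is a choice of all unknowns that satisfies these conditions. The loss is
$$\ell(\hat\phi,\phi)=\min_{\pi}\max_k|\hat\phi_{\pi(k)}-\phi_k|,$$
where $\pi$ ranges over permutations. We write $\hat A=[a(\hat\phi_1),\dots,a(\hat\phi_d)]$.

### B. Hankel Matrices and Adjugates

Let $K=d+r$ and suppose $m\ge2K$. Let $H(\theta)$ be the $(K+1)\times(m-K)$ Hankel matrix whose $(j,l)$ entry is coordinate $j+l-1$ of $\theta$. With $\alpha=a_{K+1}$ and $\beta=a_{m-K}$,
$$H(a(\phi))=\alpha(\phi)\beta(\phi)^\top .$$
Hence $G_t=H(\theta_t)H(\theta_t)^*$ has rank at most $K$. Its adjugate annihilates each $\alpha(\phi_k)$, whatever the impulses are. Unlike the projector onto $\ker G_t$, the adjugate is a polynomial in $\theta_t$ and $\bar\theta_t$, so it can be estimated without bias.

The adjugate vanishes, however, when fewer than $r$ impulses are present, and it is small when they are faint. We therefore use
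$$F_\tau(G)=\operatorname{adj}(G+\tau I),\qquad 0\le\tau\le1 .$$
For $\tau>0$, the matrix $F_\tau(G_t)$ is a diagonally loaded Capon inverse [16] multiplied by the determinant. Loading guarantees a spectral null with curvature at least of order $\tau^r$, and it displaces that null by at most order $\sqrt\tau$. With sampling error $n^{-1/2}$, the total error is of order $\sqrt\tau+n^{-1/2}\tau^{-r}$.

The leading part of the displacement is odd in $s_t$. In model (G) it can be cancelled, which replaces $\sqrt\tau$ by $\tau$. Optimizing $\tau$ gives the two rates.

### C. Robust Estimator for the Signal Subspace

Let $Q$ be an orthogonal projector. Let $F$ be a matrix-valued map whose entries are polynomials in the entries of its argument. Given $x$, draw an independent $z\sim CN(0,I+Q)$, set $x^\pm=(I+Q)x\pm z$, and define
$$
U_Q[F](x)=\det(I+Q)\,e^{-\|Qx\|^2}\operatorname{Herm}F\big(H(x^+)H(x^-)^*\big). \tag{2}
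$$
The exponential factor suppresses large impulses, and $z$ removes the noise bias. With one draw of $z$ per observation, put
$$
\hat M(\tau)=\frac1n\sum_{t=1}^nU_I[F_\tau](x_t).
$$
We estimate the directions by suitably chosen minima of $\alpha(\phi)^*\hat M(\tau)\alpha(\phi)$.

### D. Summary of Main Results

**Contribution 1** (Computation). The estimators need one pass over the data in model (D) and two in model (G). Each pass accumulates a fixed number of $(K+1)\times(K+1)$ matrices. The remaining searches are one-dimensional.

**Contribution 2** (Statistical Error). Under (A1), (A2) and $m\ge2(d+r)$, the minimax error is of order $n^{-1/(4r+2)}$ in model (D) and $n^{-1/(2r+2)}$ in model (G). The upper bounds allow all observations to be contaminated. The lower bounds hold even when only an arbitrarily small fixed fraction is.

## II. Computation

The correction in (2) is exact.

**Theorem 1.** *If $x\sim CN(\theta,I)$, then*
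$$\mathbb E\,U_Q[F](x)=e^{-\|Q\theta\|^2/2}\operatorname{Herm}F\big(H(\theta)H(\theta)^*\big).$$

An interferer that often uses one direction can also produce a null of $\hat M(\tau)$. A coarse step therefore first identifies the persistent directions. It uses a real polynomial $f$ that approximates $\lambda\mapsto(1+\lambda/\tau_0)^{-1}$ for a small constant $\tau_0$. Both are specified in Appendix C and depend only on the model constants.

**Algorithm 1.**

1. Accumulate $\hat M_0=n^{-1}\sum_tU_I[f](x_t)$ and the coefficients of the matrix polynomial $\hat M(\tau)$.
2. For $k=1,\dots,d$, let $\tilde\phi_k$ minimize $\alpha(\phi)^*\hat M_0\alpha(\phi)$ among points at distance at least $\gamma/2$ from $\tilde\phi_1,\dots,\tilde\phi_{k-1}$.
3. Let $\hat\tau$ be the smallest $\tau\in[0,1]$ with $\sqrt{n\tau}\operatorname{Tr}\hat M(\tau)\ge1$. Set $\hat\tau=1$ if there is none.
4. Let $\hat\phi_k$ minimize $\alpha(\phi)^*\hat M(\hat\tau)\alpha(\phi)$ over $|\phi-\tilde\phi_k|\le\gamma/4$.

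The weight $e^{-\|x\|^2}$ breaks the symmetry $s_t\mapsto-s_t$ of model (G). The next algorithm nearly restores it by damping only outside a preliminary signal subspace.

**Algorithm 2.**

1. Toss a fair coin for each $t$. Run Algorithm 1 with each summand multiplied by $2$ for heads and $0$ for tails. Call its output $\check\phi$, with steering matrix $\check A$.
2. Put $Q=I-P_{\check A}$ and $\tau=n^{-1/(2r+2)}$. Form $\hat M_Q=n^{-1}\sum_{t\text{ tails}}U_Q[F_\tau](x_t)$.
3. Let $\hat\phi_k$ minimize $\alpha(\phi)^*\hat M_Q\alpha(\phi)$ over $|\phi-\check\phi_k|\le\gamma/4$.

The Faddeev–LeVerrier recursion gives all coefficients of $F_\tau(G)$ in $O(K^4)$ operations. Step 1 of Algorithm 1 thus costs $O(K^2m+K^4+K^3\deg f)$ per observation. Its other steps require only the roots of univariate polynomials of degree at most $2K+1$.

## III. Statistical Performance

Algorithm 1 adapts to the strength of the interference. Say that a scene has *level* $j\in\{0,\dots,r\}$ if at least $\kappa n$ observations have both of the following properties:

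- $\|\delta_t\|\le\Lambda$;
- $j$ of the impulses each have $|\xi|\ge\rho_1$ and lie at distance at least $\gamma$ from every other impulse in that observation.

By (A2), every scene has level $0$.

**Theorem 2.** *Let $m\ge2(d+r)$ and $b\ge1$. For every scene of level $j$, in model (D) or (G), Algorithm 1 satisfies*
$$\big(\mathbb E\,\ell(\hat\phi,\phi)^b\big)^{1/b}\le C\,n^{-1/(4(r-j)+2)} .$$
*The algorithm does not use $j$.*

**Theorem 3.** *Let $m\ge2(d+r)$. For every scene in model (G), Algorithm 2 satisfies $\mathbb E\,\ell(\hat\phi,\phi)\le Cn^{-1/(2r+2)}$.*

Both bounds also hold for $\|P_{\hat A}-P_{A_0}\|$, by (4) below. The next theorem shows that the worst-case rates cannot be improved.

**Theorem 4.** *Let $m>d$, and consider only scenes in which $\delta_t=0$ at $\kappa n$ or more times. For all large $n$, every estimator, randomized or not, has worst-case expected loss at least $cn^{-1/(4r+2)}$ in model (D) and at least $cn^{-1/(2r+2)}$ in model (G). The same holds for estimating $P_{A_0}$ in spectral norm.*

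**Corollary 1.** *Under (A1), (A2) and $m\ge2(d+r)$, for all large $n$,*
$$
\inf_{\hat\phi}\sup\mathbb E\,\ell(\hat\phi,\phi)\ \asymp\ \inf_{\hat P}\sup\mathbb E\|\hat P-P_{A_0}\|\ \asymp\
\begin{cases}n^{-1/(4r+2)}&\text{in model (D)},\\ n^{-1/(2r+2)}&\text{in model (G)},\end{cases}
$$
*where the suprema are over scenes.*

The impulses used to prove Theorem 4 have amplitudes that tend to zero. The hardest interference is therefore too faint to detect and discard one observation at a time. Theorem 4 also holds for every $r$ with $m$ fixed. If the number of simultaneous impulses is unrestricted, no polynomial rate is possible.

Two other hypotheses are needed in model (D).

**Theorem 5.**

*(a) Let $m<2(d+r)$, $\kappa\le1/3$ and $n\ge2$. If $\gamma$ is small enough in terms of the other constants, there are two scenes in model (D) with identical data distributions and distinct sets of source directions. These sets do not depend on $n$.*

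*(b) Let $d=r=1$, and enlarge model (D) by allowing $s_t=0$ at times when $\delta_t\ne0$. For every $m$ and all large $n$, the minimax expected loss is at least $n^{-C/\log\log n}$.*

Finally, we return to the detection problem of [1]. An accurate subspace from one frame of data gives false discovery rate control on the next.

**Corollary 2.** *Let $\hat A$ come from Algorithm 1 under the hypotheses of Theorem 2. Let $x_t'=A_0s_t'+\delta_t'+\epsilon_t'$, $t\le n$, be an independent frame with the same noise law. Assume that $s'_t$ is deterministic with $|s'_{kt}|\le\rho_2$, and that the $\delta_t'$ are arbitrary deterministic vectors, $n_0$ of which are zero. Define*
$$p_t=\bar F\big(\|(I-P_{\hat A})x_t'\|-n^{-1/(4r+3)}\big),$$
*where $\bar F$ is the survival function of $\chi_{2(m-d)}/\sqrt2$. Then the Benjamini–Hochberg procedure at level $q$ for the hypotheses $\delta'_t=0$ satisfies $\mathrm{FDR}\le qn_0/n+C/n$.*

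## IV. Examples

These examples are applications of the theorems. We report no simulations.

### A. A Gated Interferer

The two directed-interference experiments of [1] use a unit-amplitude tone and one interferer from a fixed, different direction. The interferer is active independently with probability $p$, with constant or half-normal amplitude. Here $d=r=1$.

For any fixed $p\in(0,1)$ and suitable model constants, the realized scene satisfies (A1) and (A2) and has level $1$, except with exponentially small probability. Theorem 2 then gives error $O(n^{-1/2})$, including when $p>1/2$. The isotropic-interference experiment of [1] lies outside model (1).

### B. A Hopping Repeater

Let one interferer transmit a copy of a single source from model (D) in every observation. It chooses a new direction each time, alternating between two sectors that are $2\gamma$ apart and at least $\gamma$ from the source. No observation is clean, and the interference may span all of $\mathbb C^m$. With $\kappa=1/3$ and $\Lambda=\sqrt m\rho_2$, the scene has level $1$. Four sensors therefore suffice for error $O(n^{-1/2})$.

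## V. Conclusion

For a uniform linear array with $m\ge2(d+r)$ and separated, transient plane-wave impulses, we have found the minimax rate of subspace estimation in models (D) and (G). The fraction of contaminated observations affects only the constants. The number of impulses that can coincide sets the exponent.

Our constants are not optimized and may be large. Their sharp dependence on the array size, separation and signal-to-noise ratio remains open. So do the rates for unknown noise variance and the smallest sufficient array in model (G).

## Appendix

### A. Proof of Theorem 1

With $\mu=(I+Q)^{-1}\theta$, completing the square gives
$$\|x-\theta\|^2+\|Qx\|^2=(x-\mu)^*(I+Q)(x-\mu)+\|Q\theta\|^2/2 .$$
So the scalar weight in (2), times the density of $x$, equals $e^{-\|Q\theta\|^2/2}$ times the $CN(\mu,(I+Q)^{-1})$ density.

Under the latter law, $(I+Q)x\sim CN(\theta,I+Q)$. Thus $x^+$ and $x^-$ are independent, and each is circular Gaussian about $\theta$. The entries of $F(H(x^+)H(x^-)^*)$ are polynomials in $x^+$ and $\overline{x^-}$. The mean of a holomorphic polynomial of a circular Gaussian vector is its value at the centre. Applying this to $x^+$ and then to $\overline{x^-}$ proves the result. ∎

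### B. Structure of the Adjugate

Throughout Appendices B–D, $m\ge2K$. For $\tau>0$ define
$$R_\tau(\theta)=\big(I+H(\theta)H(\theta)^*/\tau\big)^{-1},\qquad V_\tau(\theta)=1/\det R_\tau(\theta).$$
Then $F_\tau(H(\theta)H(\theta)^*)=\tau^KV_\tau(\theta)R_\tau(\theta)$.

**Lemma 1.**

*(a) Let $\theta$ be a combination of $a(\omega_1),\dots,a(\omega_l)$ with $l\le K$. Then $1\le\operatorname{Tr}R_\tau(\theta)\le K+1$, and for all $\phi$,*
$$\alpha(\phi)^*R_\tau(\theta)\alpha(\phi)\ge4^{-K}\prod_j|e^{i\phi}-e^{i\omega_j}|^2 .$$

*(b) Let $\theta=s\,a(\phi)+y$, where $y$ is a combination of at most $K-1$ steering vectors with directions at distance at least $\gamma$ from $\phi$. Then*
$$|s|\le C\|\theta\|,\qquad |s|^2\alpha(\phi)^*R_\tau(\theta)\alpha(\phi)\le C\tau,\qquad V_\tau(\theta)\asymp(1+|s|^2/\tau)V_\tau(y).$$

*Proof.* Write $H=H(\theta)$ and $R=R_\tau(\theta)$.

(a) Let $v\in\mathbb C^{K+1}$ list the coefficients of $\prod_j(z-e^{i\omega_j})$. Then $\|v\|\le2^K$ and $v^\top H=0$, so $R\bar v=\bar v$. Hence $\bar vv^\top/\|v\|^2\preceq R\preceq I$, which gives both claims.

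(b) There is a polynomial of degree at most $K-1$ that equals $1$ at $e^{i\phi}$, vanishes at the directions of $y$, and has coefficient norm $\asymp1$. Pad its coefficients with zeros to get $v\in\mathbb C^{K+1}$ and $w\in\mathbb C^{m-K}$. This step uses $m\ge2K$. With $\alpha=\alpha(\phi)$ and $\beta=\beta(\phi)$,
$$v^\top\alpha=\beta^\top w=1,\qquad v^\top H(y)=0,\qquad H(y)w=0 .$$
Thus $Hw=s\alpha$, which gives the first claim. The second follows because $H^*RH\preceq\tau I$.

For the third, put
$$T_1=I+(\bar v/\|v\|-\alpha)v^\top,\qquad T_2=I+w(w^*/\|w\|-\beta^\top).$$
These matrices have bounded norms and determinants $\|v\|$ and $\|w\|$, so their inverses are bounded. Moreover,
$$T_1HT_2=s\,\frac{\bar vw^*}{\|v\|\|w\|}+H(y).$$
The two terms have orthogonal column spaces and orthogonal row spaces. Apart from zeros, the singular values of the sum are therefore $|s|$ and those of $H(y)$. Corresponding singular values of $H$ and $T_1HT_2$ are comparable, and the claim follows. ∎

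By (A1) and part (b), $\|s\|\le C\|A_0s+\delta_t\|$ for every $s\in\mathbb C^d$. Hence $\|\delta_t\|\le C\|A_0s+\delta_t\|$, and minimizing over $s$ gives
$$\|\delta_t\|\le C\|(I-P_{A_0})\delta_t\|. \tag{3}$$
Part (b) also gives $\sigma_{\min}(A_0)\ge c$. The map $A\mapsto P_A$ is Lipschitz near such matrices, and projectors are bounded, so
$$\|P_{\hat A}-P_{A_0}\|\le C\,\ell(\hat\phi,\phi). \tag{4}$$

For $0<\tau\le1$ let
$$\Pi(s)=\prod_{k=1}^d(1+|s_k|^2),\qquad D_t=\tau^rV_\tau(\delta_t)=\prod_{j=1}^r\big(\tau+\sigma_j(H(\delta_t))^2\big).$$
The last equality holds because $H(\delta_t)$ has rank at most $r$. Let $N_t(s)=F_\tau(H(\theta)H(\theta)^*)$ at $\theta=A_0s+\delta_t$.

**Lemma 2.** *We have $\operatorname{Tr}N_t(s)\asymp D_t\prod_k(\tau+|s_k|^2)$. Moreover, $N_t=N_t^{(0)}+N_t^{(1)}+N_t^{(2)}$, where the terms are Hermitian and have the following properties.*

1. *$N_t^{(0)}(s)\succeq0$, and $N_t^{(0)}(s)\alpha(\phi_k)=0$ for every $k$.*
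2. *If $|\phi-\phi_k|\le\gamma/2$, then $\alpha(\phi)^*N^{(0)}_t(s)\alpha(\phi)\ge cD_t|s_1\cdots s_d|^2|\phi-\phi_k|^2$.*
3. *$N_t^{(1)}$ is odd in $s$, and $\|N_t^{(1)}(s)\|\le C\sqrt\tau D_t\Pi(s)$.*
4. *$\|N_t^{(2)}(s)\|\le C\tau D_t\Pi(s)$.*

*Proof.* Removing the sources one at a time with Lemma 1(b) gives
$$\tau^KV_\tau(\theta)\asymp D_t\prod_k(\tau+|s_k|^2). \tag{5}$$
The trace estimate follows from Lemma 1(a).

Consequently the matrix polynomial $\zeta\mapsto N_t(\sqrt\tau\zeta)/(\tau^dD_t)$ is bounded by $C\Pi(\zeta)$ on $\mathbb C^d$. It thus has degree at most two in each pair $(\operatorname{Re}\zeta_k,\operatorname{Im}\zeta_k)$. By equivalence of norms on such polynomials, its coefficients are bounded by $C$.

Undoing the scaling, the homogeneous part of $N_t(s)$ of degree $2d-l$ has norm at most $C\tau^{l/2}D_t\Pi(s)$. Let $N^{(0)}_t$ and $N^{(1)}_t$ be the parts with $l=0$ and $l=1$, and let $N^{(2)}_t$ be the rest. This gives properties 3 and 4.

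Next, $N^{(0)}_t(s)=\lim_{\lambda\to\infty}\lambda^{-2d}N_t(\lambda s)\succeq0$. If $s_k\ne0$, then (5) and Lemma 1(b) give $\alpha(\phi_k)^*N_t(\lambda s)\alpha(\phi_k)=O(\lambda^{2d-2})$. This proves property 1, with the case $s_k=0$ following by continuity.

If $|\phi-\phi_k|\le\gamma/2$, all other directions in $\theta$ are at least $\gamma/2$ from $\phi$. Lemma 1(a) then gives $\alpha(\phi)^*R_\tau(\theta)\alpha(\phi)\ge c|\phi-\phi_k|^2$. Multiply by (5) and take the same limit to get property 2. ∎

Fix a projector $Q$ and a nonempty set $\mathcal T$ of times. Put $W_t=e^{-\|Q\theta_t\|^2/2}$ and
$$
M=\frac1n\sum_{t\in\mathcal T}\mathbb E[W_tN_t(s_t)],\qquad B=\frac1n\sum_{t\in\mathcal T}D_t\,\mathbb E[W_t\Pi(s_t)].
$$
Define $M^{(l)}$ in the same way as $M$, using $N_t^{(l)}$. In model (D) the expectations are trivial.

**Lemma 3.** *In both models, $\operatorname{Tr}M\asymp B$ and $\|M^{(1)}\|\le C\sqrt\tau B$. Let $\hat M$ be Hermitian, and let $\hat\phi_k$ minimize $\alpha(\phi)^*\hat M\alpha(\phi)$ over a set that contains $\phi_k$ and lies within $\gamma/2$ of it. Then*
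$$|\hat\phi_k-\phi_k|\le C\Big(\tau+\frac{\|M^{(1)}\|+\|\hat M-M\|}{B}\Big).$$

*Proof.* We first show that
$$\mathbb E[W_t\Pi(s_t)]\le C\,\mathbb E\big[W_t|s_{1t}\cdots s_{dt}|^2\big]. \tag{6}$$
This is immediate in model (D). In model (G), reweight the law of $s_t$ by $W_t$. Given the other coordinates, $s_{kt}$ is then complex Gaussian with inverse variance
$$(\Sigma^{-1})_{kk}+\|Qa(\phi_k)\|^2/2\le C.$$
Its conditional second moment is therefore at least $c$. Each factor $1+|s_{kt}|^2$ can thus be replaced in turn by $C|s_{kt}|^2$, which proves (6).

The first two claims follow from (6) and Lemma 2. So do $M^{(0)}\alpha(\phi_k)=0$, $\|M^{(2)}\|\le C\tau B$, and the first inequality below. With $E=\hat M-M^{(0)}$, minimality of $\hat\phi_k$ gives
$$
\begin{aligned}
cB|\hat\phi_k-\phi_k|^2&\le\alpha(\hat\phi_k)^*M^{(0)}\alpha(\hat\phi_k)\\
&\le\alpha(\phi_k)^*E\alpha(\phi_k)-\alpha(\hat\phi_k)^*E\alpha(\hat\phi_k)\le C\|E\|\,|\hat\phi_k-\phi_k| .
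\end{aligned}
$$
Finally, $\|E\|\le\|\hat M-M\|+\|M^{(1)}\|+C\tau B$. ∎

### C. Proof of Theorem 2

Take $Q=I$ and $\mathcal T=\{1,\dots,n\}$, and write $M(\tau)$ and $B(\tau)$ to show the dependence on $\tau$. In both models, $\mathbb EW_t\ge c$ whenever $\|\delta_t\|\le\Lambda$.

*Sampling error.* Theorem 1 gives $\mathbb E\hat M(\tau)=M(\tau)$. For a fixed polynomial map $F$, the factor $e^{-\|x\|^2}$ makes $\|U_I[F](x)\|$ bounded by a polynomial in $\|z\|$, uniformly in $x$.

We use the following consequence of the Marcinkiewicz–Zygmund inequality. For $b\ge2$, an average of $n$ independent centred variables with bounded $b$th moments has $L^b$ norm $O(n^{-1/2})$. Apply it to each coefficient of $\hat M(\tau)$, and let
$$\Gamma=\sup_{0<\tau\le1}\|\hat M(\tau)-M(\tau)\| .$$
Then every moment of $\sqrt n\,\Gamma$ is bounded. The same holds for $\sqrt n\|\hat M_0-\mathbb E\hat M_0\|$, for any fixed $f$.

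*The coarse step.* For $\tau_0>0$ define
$$\Psi(\phi)=\frac1n\sum_t\mathbb E\big[W_t\,\alpha(\phi)^*R_{\tau_0}(\theta_t)\alpha(\phi)\big].$$
If $\phi$ is at least $\gamma/8$ from every source, then (A2) and Lemma 1(a) give $\Psi(\phi)\ge c_0$, with $c_0>0$ independent of $\tau_0$. At a source, Lemma 1(b) gives
$$\alpha(\phi_k)^*R_{\tau_0}(\theta_t)\alpha(\phi_k)\le C\min(1,\tau_0/|s_{kt}|^2)\le C\sqrt{\tau_0}/|s_{kt}| .$$
Since $\mathbb E|s_{kt}|^{-1}\le C$ in both models, we can fix $\tau_0$ so that $\Psi(\phi_k)\le c_0/4$ for all $k$.

Choose a real polynomial $f$ with
$$\sup_{\lambda\ge0}e^{-\lambda/(2K+2)}\big|f(\lambda)-(1+\lambda/\tau_0)^{-1}\big|\le\frac{c_0}{8(K+1)} .$$
Such an $f$ exists because polynomials times $e^{-\lambda/(2K+2)}$ are dense in $C_0[0,\infty)$. Indeed, if a finite signed measure annihilates them, its Laplace transform vanishes to infinite order at $1/(2K+2)$, so the measure is zero.

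Each eigenvalue $\lambda$ of $G_t$ is at most $(K+1)\|\theta_t\|^2$, so $W_t\le e^{-\lambda/(2K+2)}$. By Theorem 1, $\alpha^*(\mathbb E\hat M_0)\alpha$ is uniformly within $c_0/8$ of $\Psi$. By Markov's inequality, $\alpha^*\hat M_0\alpha$ is uniformly within $c_0/4$ of $\Psi$ outside an event of probability $Cn^{-b}$.

Off that event, $\alpha^*\hat M_0\alpha$ is at most $c_0/2$ at each source. It is at least $3c_0/4$ at points $\gamma/8$ or more from all sources. By induction, each point chosen in Step 2 lies within $\gamma/8$ of a new source. The arc it excludes covers that source's $\gamma/8$-neighbourhood and contains no other source. After relabelling, the windows in Step 4 satisfy the hypothesis of Lemma 3. Hence
$$\ell(\hat\phi,\phi)\le C\big(\sqrt{\hat\tau}+\Gamma/B(\hat\tau)\big). \tag{7}$$

*The loading.* At level $j$, apply Lemma 1(b) to each of the $j$ distinguished impulses. This gives $D_t\ge c\tau^{r-j}$ at $\kappa n$ or more times with $\|\delta_t\|\le\Lambda$. Therefore $\operatorname{Tr}M(\tau)\ge c\tau^{r-j}$.

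Let $\tau_*=C_1n^{-1/(2(r-j)+1)}$, with $C_1$ so large that $\sqrt{n\tau_*}\operatorname{Tr}M(\tau_*)\ge2$ whenever $\tau_*\le1$. We claim that, when the coarse step succeeds,
$$\ell(\hat\phi,\phi)\le C(1+\sqrt n\,\Gamma)\sqrt{\tau_*}. \tag{8}$$
Since $\ell\le\pi$, this is trivial if $\tau_*>1$ or $(K+1)\sqrt{n\tau_*}\,\Gamma>1/2$. Otherwise,
$$\sqrt{n\tau}\,|\operatorname{Tr}\hat M(\tau)-\operatorname{Tr}M(\tau)|\le1/2\qquad\text{for all }\tau\le\tau_* .$$
It follows that $0<\hat\tau\le\tau_*$ and $\sqrt{n\hat\tau}\operatorname{Tr}M(\hat\tau)\ge1/2$. Thus $1/B(\hat\tau)\le C\sqrt{n\tau_*}$, and (7) gives (8).

Take $L^b$ norms in (8). Failure of the coarse step adds at most $C/n$. ∎

### D. Proof of Theorem 3

We may assume that $n$ is large. The coin weights preserve the means, independence and bounded moments used in Appendix C, so Theorem 2 applies to $\check\phi$. Let $\mathcal T$ be the set of tails. With probability at least $1-C/n$, both of the following hold:

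- $\ell(\check\phi,\phi)\le n^{-1/(4r+3)}$;
- $\mathcal T$ contains at least $\kappa n/4$ times with $\|\delta_t\|\le\Lambda$.

The first follows from Theorem 2 with large $b$, and the second from Chebyshev's inequality. Condition on coins and first-stage data for which both hold. The observations in $\mathcal T$ remain independent with their original laws.

Now $B\ge c\tau^r$, and $\varepsilon:=\|QA_0\|\le Cn^{-1/(4r+3)}$. By (3) and (4), $\|\delta_t\|\le C\|Q\delta_t\|$. Therefore
$$\|\delta_t\|\le C(\|Q\theta_t\|+\|s_t\|),\qquad \|x_t\|\le C(\|Qx_t\|+\|s_t\|+\|\epsilon_t\|). \tag{9}$$
By the second inequality, $\|U_Q[F_\tau](x_t)\|$ is bounded by a fixed polynomial in $\|s_t\|$, $\|\epsilon_t\|$ and $\|z\|$. Theorem 1 and independence then give $\mathbb E\|\hat M_Q-M\|\le Cn^{-1/2}$.

It remains to bound the odd term. Regard $W_t$ as a function of $s$. Then
$$\frac{|W_t(s)-W_t(-s)|}{W_t(s)+W_t(-s)}=\big|\tanh\operatorname{Re}(\delta_t^*QA_0s)\big|\le\varepsilon\|s\|\|\delta_t\| .$$
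Put $X_t=\varepsilon\|s_t\|\|\delta_t\|/\sqrt\tau$. The law of $s_t$ is symmetric and $N^{(1)}_t$ is odd. So for any integer $L\ge1$,
$$\big\|\mathbb E[W_tN_t^{(1)}(s_t)]\big\|\le C\tau D_t\,\mathbb E[W_t\Pi(s_t)X_t]\le C\tau D_t\,\mathbb E[W_t\Pi(s_t)(1+X_t^L)].$$

We have $\varepsilon/\sqrt\tau\le Cn^{-\nu}$, where $\nu=\frac1{4r+3}-\frac1{4r+4}>0$. Fix $L\ge1/(2\nu)$. Since $D_t\le C(1+\|\delta_t\|)^{2r}$, the first inequality in (9) and the Gaussian decay of $W_t$ give
$$D_t\,\mathbb E\big[W_t\Pi(s_t)\|s_t\|^L\|\delta_t\|^L\big]\le C .$$
Summing over $t$ yields $\|M^{(1)}\|\le C\tau B+Cn^{-1/2}$.

By Lemma 3, the conditional expected loss is at most $C(\tau+n^{-1/2}\tau^{-r})$. Both terms equal $n^{-1/(2r+2)}$. The excluded event contributes at most $C/n$. ∎

### E. Proof of Theorem 4

Let $\mathcal P_L$ be the space of real polynomials of degree at most $L$ on $\mathbb C^m=\mathbb R^{2m}$, with any fixed norm.

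**Lemma 4.** *Let $\mu$ be a compactly supported probability measure. There is $c(\mu,L)>0$ with the following property. Suppose a linear functional $\mathcal L$ on $\mathcal P_L$ has norm at most $c(\mu,L)$, and annihilates the constants and all polynomials that vanish on $\operatorname{supp}\mu$. Then $\mathcal L(F)=\int Fg\,d\mu$ for a function $g$ such that $(1+g)\mu$ is a probability measure.*

*Proof.* The functional descends to the finite-dimensional space of restrictions to $\operatorname{supp}\mu$. On that space the quotient norm, the $L^2(\mu)$ norm and the supremum norm are equivalent. The $L^2(\mu)$ representer $g$ therefore satisfies $|g|\le1$ when $\|\mathcal L\|$ is small enough. Also $\int g\,d\mu=\mathcal L(1)=0$. ∎

The next lemma is a standard consequence of moment matching (compare [15]).

**Lemma 5.** *Let $Z_0,Z_1$ satisfy $\mathbb Ee^{c\|Z_l\|^2}\le C$ and $\mathbb EF(Z_0)=\mathbb EF(Z_1)$ for all $F\in\mathcal P_L$. Let $\epsilon\sim CN(0,\Omega)$ be independent of them, with $\Omega\succeq I/2$. For small $h$, the $\chi^2$ divergence between the laws of $hZ_1+\epsilon$ and $hZ_0+\epsilon$ is at most $C'h^{2L+2}$. Both $C'$ and the range of $h$ depend only on $m,L,c,C$.*

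*Proof.* After a linear map of norm at most $2$, we may take $\epsilon$ to be standard Gaussian on $\mathbb R^{2m}$. Relative to its law, the two densities are
$$f_l(x)=\mathbb E\exp\big(h\langle x,Z_l\rangle-h^2\|Z_l\|^2/2\big).$$
Jensen's inequality gives $f_0(x)\ge ce^{-C\|x\|}$.

The Taylor coefficients of $f_0$ and $f_1$ in $h$ agree through order $L$. In the remainder, use $h\|x\|\|Z_l\|\le\|x\|^2/8+2h^2\|Z_l\|^2$ to obtain
$$|f_1(x)-f_0(x)|\le Ch^{L+1}(1+\|x\|)^{2L+2}e^{\|x\|^2/8}.$$
Integrating $(f_1-f_0)^2/f_0$ against the Gaussian law proves the claim. ∎

We now construct two priors on scenes, each independent across time. Let $\phi_k=2\pi k/(d+1)$, $\rho=(\rho_1+\rho_2)/2$ and $p=(1-\kappa)/2$. Under prior 0 the source directions are $\phi_1,\dots,\phi_d$. Under prior 1 the first is replaced by $\phi_1+\eta$. Write $u=a(\phi_1)$ and $u'=a(\phi_1+\eta)$.

Fix an arc $\mathcal J$ around $0$, short enough that impulses in $\mathcal J$ satisfy (A1) for all small $\eta$. Let $\zeta,\xi_1,\dots,\xi_r$ be uniform on the unit disc and $\psi_1,\dots,\psi_r$ uniform on $\mathcal J$, all independent. Put
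$$y=\sum_{j=1}^r\xi_ja(\psi_j).$$
Let $h>0$ be small.

*Model (D).* Set $s_k=\rho$ for $k\ge2$. With probability $1-p$, set $s_1=\rho$ and $\delta=0$. Otherwise set $s_1=\rho+h\zeta$ and $\delta=hy$. Under prior 1, $(\zeta,\xi,\psi)$ has the law above. Under prior 0, we will reweight that law by $1+g(\zeta u+y)$.

Write $\theta=\rho\sum_ka(\phi_k)+hZ_l$ under prior $l$, and put $v=\rho(u'-u)/h$. Then $Z_0$ is either $0$ or $\zeta u+y$, and $Z_1$ is either $v$ or $v+\zeta u'+y$. Let $\mu$ be the unweighted law of $\zeta u+y$, which does not depend on $h$ or $\eta$. On $\mathcal P_{2r}$ define
$$\mathcal L(F)=\frac1p\Big(\mathbb EF(Z_1)-(1-p)F(0)-p\int F\,d\mu\Big).$$
This functional annihilates constants and has norm at most $C\eta/h$.

Suppose that $F\in\mathcal P_{2r}$ vanishes on $\operatorname{supp}\mu$. By real analyticity in $(\zeta,\xi,\psi)$, it vanishes on the span of $u$ and *any* $r$ steering vectors, including those with directions outside $\mathcal J$. In particular, $F(0)=F(v)=0$.

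For $w\in\operatorname{span}(u,u')$ and fixed $\psi$, consider the polynomial
$$\xi\mapsto F\Big(w+\sum_j\xi_ja(\psi_j)\Big).$$
Only its monomials of the form $\prod_j|\xi_j|^{2l_j}$ can have nonzero mean. The polynomial vanishes whenever some $\xi_j=0$, because $u'$ can then take the place of $a(\psi_j)$. So every $l_j\ge1$, and the degree bound leaves only $\prod_j|\xi_j|^2$.

That monomial has the top degree $2r$, so its coefficient does not depend on $w$. For $w=0$ the whole polynomial is zero, so this coefficient is zero. Hence $\mathbb EF(Z_1)=0$ and $\mathcal L(F)=0$.

Take $\eta=c_1h$ with $c_1$ small. Lemma 4 supplies a $g$ for which the moments of $Z_0$ and $Z_1$ agree through order $2r$. By Lemma 5, the divergence between single observations is at most $Ch^{4r+2}$. Choose $h=c_2n^{-1/(4r+2)}$.

*Model (G).* Take $\Sigma=\rho^2I$ under both priors, and now let $\mu$ be the law of $y$. Under prior $l$ set $\delta=hY_l$. Here $Y_l=0$ with probability $1-p$. Otherwise $Y_1$ has law $\mu$, and $Y_0$ has a law $(1+g)\mu$ to be chosen.

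For Hermitian $S$, let $\partial_S=\sum_{j,l}S_{jl}\,\partial_{w_j}\partial_{\bar w_l}$. If $S\succeq0$, convolution of a polynomial with $CN(0,S)$ is the operator $e^{\partial_S}$. Put $S=\rho^2(u'u'^*-uu^*)/h^2$, so that $\|S\|\le C\eta/h^2$. On $\mathcal P_{2r+1}$ define
$$\mathcal L(F)=p^{-1}\,\mathbb E\big[(e^{\partial_S}F-F)(Y_1)\big].$$
This functional annihilates constants, and its norm is at most $C\|S\|$ when $\|S\|\le1$.

If $F$ vanishes on $\operatorname{supp}\mu$, then by analyticity it vanishes on the span of any $r$ steering vectors. By Taylor's formula and the rotational invariance of each $\xi_j$, the value $\mathcal L(F)$ is an average of linear combinations of terms
$$\partial_{v_1v_1^*}\cdots\partial_{v_lv_l^*}F(0),$$
where each $v_j$ is a steering vector. For $l\le r$, such a term is zero because $F$ vanishes on $\operatorname{span}(v_1,\dots,v_l)$. For $l>r$, it is zero because $\deg F\le2r+1$. Thus $\mathcal L(F)=0$.

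Take $\eta=c_1h^2$ with $c_1$ small. Lemma 4 gives a $g$ for which $\mathbb EF(Y_0)=\mathbb E(e^{\partial_S}F)(Y_1)$ on $\mathcal P_{2r+1}$. Applying this identity to $e^{\partial_I}F$ shows that the independent sums
$$Z_0=Y_0+CN(0,I),\qquad Z_1=Y_1+CN(0,I+S)$$
have equal moments through order $2r+1$.

Under prior $l$, an observation is distributed as $hZ_l+CN(0,\Omega)$, with the same matrix
$$\Omega=(1-h^2)I+\rho^2\sum_ka(\phi_k)a(\phi_k)^*$$
for both priors. By Lemma 5, the divergence is at most $Ch^{4r+4}$. Choose $h=c_2n^{-1/(4r+4)}$, so that $\eta\asymp n^{-1/(2r+2)}$.

*Conclusion.* In either model, a small enough $c_2$ makes the total variation distance between the two laws of $(x_1,\dots,x_n)$ at most $1/2$. Under each prior, at least $\kappa n$ observations are clean with probability at least $1-C/n$, and the draw is then an admissible scene.

The two direction vectors are at distance $\eta$. By the two-point testing bound, every estimator has $\mathbb P(\ell\ge\eta/2)\ge1/4-C/n$ at some admissible scene.

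For the subspace, let $v\in\mathbb C^m$ list the coefficients of $\prod_k(z-e^{i\phi_k})$, which is possible because $m>d$. Then $\bar v$ is orthogonal to the subspace under prior 0, while $|v^\top u'|\ge c\eta$. The two projectors are thus at least $c\eta$ apart, and the same argument applies. ∎

### F. Proof of Theorem 5

Again let $\rho=(\rho_1+\rho_2)/2$.

(a) For $2K$ distinct points $z_j=e^{i\omega_j}$, put $b_j=\prod_{l\ne j}(z_j-z_l)^{-1}$. The divided difference on these points annihilates polynomials of degree at most $2K-2$. Since $m\le2K-1$,
$$\sum_j\eta\,b_j\,a(\omega_j)=0\qquad\text{for every }\eta. \tag{10}$$
Fix distinct $\phi_1,\dots,\phi_d,\psi_1,\dots,\psi_{2r}$. Take the $\omega_j$ to be these directions together with $\phi_k'=\phi_k+\eta\lambda_k$, where $\lambda_k>0$.

As $\eta\to0$, the coefficients of the $a(\psi_j)$ in (10) tend to zero. The moduli of the coefficients of $a(\phi_k)$ and $a(\phi'_k)$ both tend to $C_k/\lambda_k$, where $C_k>0$ does not depend on the $\lambda$'s. Take $\lambda_k=C_k/\rho$. Fix $\eta$ so small that these $2d$ moduli lie in $(\rho_1,\rho_2)$ and the remaining moduli sum to less than $\Lambda/\sqrt m$.

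Move the $\phi'$ terms and $r$ of the $\psi$ terms to the other side of (10). This expresses one vector as a noiseless observation with sources $\phi$, and also as one with sources $\phi'$.

The strict inequalities persist if all the $\psi_j$ are rotated by a small angle. Choose this angle so that the rotated set is disjoint from the original. Use the original set at even times and the rotated set at odd times. For small $\gamma$ and $\kappa\le1/3$, both resulting scenes satisfy (A1) and (A2), and they have the same $\theta_t$ for all $t$.

(b) Use $\phi_1$, $p$ and $\mathcal J$ from Appendix E, and let $\mu$ be uniform on $\mathcal J$. Independently at each time, with probability $1-p$ set $s=\rho$ and $\delta=0$. Otherwise set $s=0$ and $\delta=\rho a(\psi)$. Under prior 1 the source is at $\phi_1+\eta$ and $\psi\sim\mu$. Under prior 0 it is at $\phi_1$ and $\psi\sim(1+g)\mu$.

Every trigonometric polynomial $F$ of degree at most $L$, with $L\ge1$, satisfies
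$$\sup_{\mathbb T}(|F|+|F'|)\le C^L\|F\|_{L^2(\mu)}.$$
To see this, apply Lagrange interpolation at $2L+1$ points of $\mathcal J$ with spacing $|\mathcal J|/(2L+1)$. The basis functions are bounded by $(CL)^{2L}/(j!\,(2L-j)!)\le C^L$. Average over the offset of the nodes, and use Bernstein's inequality for $F'$.

Take $L=mN$. Let $g$ be the $L^2(\mu)$ representer, on real trigonometric polynomials of degree at most $L$, of the functional
$$F\mapsto\frac{1-p}p\big(F(\phi_1+\eta)-F(\phi_1)\big).$$
Then $\int g\,d\mu=0$, and $|g|\le1$ if $\eta=C^{-N}$ with $C$ large. Under both priors, $\theta=\rho a(\omega)$ for a random direction $\omega$. The trigonometric moments of $\omega$ now agree through degree $mN$.

Given $\omega$, the density of $x$ is
$$\pi^{-m}e^{-\|x\|^2-m\rho^2}\exp\big(2\rho\operatorname{Re}x^*a(\omega)\big).$$
Truncating the series of the last exponential at order $N$ gives a trigonometric polynomial in $\omega$ of degree at most $mN$. Uniformly in $\omega$, the $L^1$ error is at most
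$$\sum_{j>N}\frac{(2\rho\sqrt m)^j\,\mathbb E\|\epsilon_1\|^j}{j!}\le \frac{C^N}{\sqrt{N!}}.$$
With $N=\lceil3\log n/\log\log n\rceil$, the total variation distance between single observations is therefore $o(1/n)$. The testing argument of Appendix E gives a risk of at least $c\eta\ge n^{-C/\log\log n}$. ∎

### G. Proof of Corollary 2

Put $e_n=n^{-1/(4r+3)}$. By (4) and Theorem 2 with large $b$, with probability at least $1-C/n$ the matrix $\hat A$ has rank $d$ and $\|(I-P_{\hat A})A_0s'_t\|\le e_n$ for every $t$. Condition on such an $\hat A$.

The $p_t$ are then independent. If $\delta'_t=0$, then
$$\|(I-P_{\hat A})x_t'\|-e_n\le\|(I-P_{\hat A})\epsilon_t'\|\sim\chi_{2(m-d)}/\sqrt2 ,$$
so $\mathbb P(p_t\le u)\le u$ for all $u\in[0,1]$. For independent p-values whose null members have this property, the Benjamini–Hochberg procedure has false discovery rate at most $qn_0/n$ [17], [18]. The excluded event contributes at most $C/n$. ∎
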